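# Near-optimality of parity check coding for approximate computation of functions of independent bits over the modulo-2 adder channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rate at which $L$ users can convey a function of their observations over a noisy modulo-2 adder channel. Mohammadi, Gohari and Aghaeinia showed how to convey a non-linear function that is constant on the cosets of a parity check matrix. We prove an approximate converse for independent binary observations. Every code, with arbitrary non-linear encoders and any block length, can be replaced by a mixture of parity check schemes. The replacement loses a factor $\log^{O(1)}(4L/\gamma)$ in rate and adds at most $\gamma$ to the mean squared error, simultaneously for all functions bounded by one. This determines the computational capacity of every such function, up to that factor and that change in distortion. A logarithmic loss is unavoidable. For uniform bits and Boolean functions of polylogarithmic degree we also obtain the lossless capacity up to a polylogarithmic factor. For independent observations on arbitrary finite alphabets we obtain single-letter bounds with a similar gap. The main tool is an entropy inequality for sums of independent vectors, which rests on the polynomial Freiman–Ruzsa theorem.

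## I. Introduction

Interference in a Multiple Access Channel (MAC) helps when it matches the function that the receiver wants. Building on Körner and Marton [3], Nazer and Gastpar [2] found the capacity for linear functions over a linear finite field MAC. Much less is known for other functions. The usual converse merges transmitters into a single node, and the merged node can evaluate the function by itself. For a Boolean function of $L$ bits, the resulting bound can exceed the known achievable rates by a factor of order $L$.

Mohammadi, Gohari and Aghaeinia [1] considered non-linear functions of bits measured by the cell-phones of a CDMA system. Their receiver reduces its signal modulo 2, which produces a noisy modulo-2 adder channel. The signature matrix then acts as a parity check matrix, and the receiver obtains any function that is constant on its cosets. They proved no upper bound.

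We ask whether this coset structure is the *only* way to compute efficiently over that channel. For independent bits we show that it is, up to a polylogarithmic factor in rate and a small change in distortion. An optimization over codes of unbounded length is thereby reduced to one over binary matrices with $L$ columns.

The converse concerns the channel after the reduction modulo 2. It does not apply to a receiver that keeps the real-valued sum. The exponent of the logarithm is an absolute constant that we have not optimized, so the results describe scaling with the number of users.

Section II gives the intuition, and Section III defines the model. Section IV treats an auxiliary problem on sums of independent vectors, which may be useful elsewhere. Section V states the main results and compares them with earlier work. Section VI contains examples, and Section VII the remaining proofs.

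## II. A Block Code as a Chain of Subspaces

A small example shows that the coset scheme is not exactly optimal. Suppose the receiver wants the AND of two independent uniform bits. This function is constant on the cosets of a matrix only if the matrix has rank two. The coset scheme therefore spends two noiseless channel uses per value.

Now let each user encode two samples at once, using unit vectors of $\mathbb F_2^5$:

| Samples | $00$ | $10$ | $01$ | $11$ |
|---|---|---|---|---|
| User 1 | $0$ | $e_1$ | $e_2$ | $e_3$ |
| User 2 | $0$ | $e_4$ | $e_1$ | $e_5$ |

The sum confuses only $(00,00)$ with $(10,01)$, and $(10,00)$ with $(00,01)$. In these four cases both ANDs are zero. The sum has entropy $3.75$, so a common linear source code brings the cost down to $1.875$ uses per value. A converse must control gains of this kind at all block lengths.

The idea is as follows. Suppose the users transmit $T_1,\dots,T_L\in\mathbb F_2^n$. In some directions their total entropy is small, and we can afford to give the receiver each user's component separately. In the remaining directions, which form a subspace $V_0$, many users contribute and the sum is nearly uniform.

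We now reveal the samples one time instant after another, and the subspace shrinks: $V_0\supseteq V_1\supseteq\cdots$. Almost all further information about sample $t$ turns out to lie in $V_{t-1}/V_t$. These quotients have total dimension at most $n$. They play the role of the parity checks, since every map from a single bit into a binary vector space is affine.

## III. The Communication Model

| Variable | Description |
|---|---|
| $O=(O_1,\dots,O_L)$ | Observations of the users |
| $T_i\in\mathbb F_2^n$ | Word transmitted by user $i$ |
| $Z$ and $Y^n$ | Sum of the words, and its noisy version |
| $c$ | Capacity of the channel from a bit of $Z$ to $Y$ |
| $A$ | Parity check matrix, possibly random |
| $\pi_V$ | Quotient map by a subspace $V$ |

Logarithms are binary, and binary vectors are added over $\mathbb F_2$. The observations have finite alphabets. The samples $O[1],O[2],\dots$ are i.i.d. copies of $O$, and $O_i^t=(O_i[1],\dots,O_i[t])$.

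*Definition of a code:* A $(k,n)$ code consists of

1. an arbitrary map $O_i^k\mapsto T_i\in\mathbb F_2^n$ for each user,
2. a decoder that maps $Y^n$ to estimates $\hat F[1],\dots,\hat F[k]$.

Here $Y^n$ is obtained by passing $Z=T_1+\dots+T_L$ through a memoryless binary-input symmetric channel of capacity $c>0$. In [1] this channel adds Gaussian noise modulo 2, and $n$ counts the symbols left after the receiver's averaging. Multiplication by a signature can be included in the encoder.

The distortion of a code is $\frac1k\sum_t\mathbb E\,\ell(O[t],\hat F[t])$ for a given measure $\ell$. We mainly use two measures. The first is the squared error $\|f(o)-\hat f\|^2$ for a *bounded* function $f$, meaning one with values in the unit ball of a Euclidean space. The second is the error indicator $1[f(o)\ne\hat f]$ for an arbitrary $f$. We write $\operatorname{mmse}(F\mid\Omega)=\mathbb E\|F-\mathbb E[F\mid\Omega]\|^2$.

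*Computational Capacity:* $C(D)$ is the supremum of $\lim k/n$ over sequences of codes whose distortion has upper limit at most $D$. We write $C_q$ for squared error and $C_e$ for error probability. The lossless capacity $C_{\rm blk}$ requires vanishing block error probability, as in [1], [2]. Thus $C_{\rm blk}\le C_e(0)$.

*Parity check cost:* For binary observations let
$$r(D)=\min H(AO\mid A).$$
The minimum is over random binary matrices $A$ with $L$ columns, independent of $O$, for which some estimator based on $(A,AO)$ has distortion at most $D$. We write $r_q$ and $r_e$ for the two measures. Only the row space of $A$ matters, so this is a finite linear program. For independent uniform bits the objective is the expected rank of $A$.

*Single-letter cost:* For independent observations, a *single-letter scheme of dimension $m$* consists of independent finite-valued triples $(O_i,U_i,B_i)$ with $B_i\in\mathbb F_2^m$. Its receiver sees $U=(U_1,\dots,U_L)$ and $B=\sum_iB_i$. Its *cost* is $m+\sum_iI(O_i;U_i)$. Let $R_1(D)$ be the infimum of the average cost over finite mixtures of such schemes with average distortion at most $D$.

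## IV. Sums of Independent Vectors With Large Projections

An *ensemble* on a finite $\mathbb F_2$-vector space $G$ is a random vector $X\in G$ together with finite side information $S$. Its *fibres* are the conditional laws of $X$ given $S$. Its entropy and deficiency are
$$h(X)=H(X\mid S),\qquad d(X)=\dim G-h(X).$$
A sum of independent ensembles carries the side information of all summands. We write $X^{*m}$ for the sum of $m$ independent copies.

For a subspace $V$, let $X/V$ be the ensemble $\pi_VX$ with side information $S$. Let $X_{|V}$ be the ensemble on $V$ obtained by adding $\pi_VX$ to the side information and subtracting a fixed representative of that coset. The chain rule gives $h(X)=h(X/V)+h(X_{|V})$, and likewise for $d$.

The following claim is the goal of this section. Its threshold does not depend on $\dim G$, which is what allows unbounded block lengths later.

**Claim 1.** There is an absolute constant $K_0$ with the following property. Let $X_1,\dots,X_L$ be independent ensembles on $G$, let $0<\delta\le1/2$, and put $\Lambda_0=\log^{K_0}(4L/\delta)$. If
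$$\sum_i h(X_i/V)\ge\Lambda_0\dim(G/V)\quad\text{for every subspace }V,$$
then $d(X_1+\dots+X_L)\le\delta\dim G$.

We first study a single doubling. Define
$$\lambda(X)=\min_{V\ne G}\frac{h(X/V)}{\dim(G/V)},\qquad\theta(X)=1-\lambda(X),\qquad\mu(X)=\max_{V\ne0}\frac{h(X_{|V})}{\dim V},$$
with $\theta=\mu=0$ when $G=0$. Without side information, $\mu(X)$ is the rate of Slepian–Wolf coding with the same compression matrices, posed in [1] and determined in [9, Thm. 1].

Given two independent copies $X,X'$, let $X^-=X+X'$. Let $X^+$ be $X$ with the side information of both copies and with $X+X'$. These are the polarization steps of [20], and $X^{+-}$ means $(X^+)^-$. We have
$$h(X^-)+h(X^+)=2h(X),\qquad d(X^-)+d(X^+)=2d(X).$$
Adding an independent summand cannot lower entropy, and conditioning cannot raise it. Hence $d(X^-)\le d(X)\le d(X^+)$, and the same holds for $\theta$. Also $\theta(X/V)\le\theta(X)$ and $(X/V)^-=X^-/V$.

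The Ruzsa distance between two laws is $\operatorname{dist}[P;P']=H(P*P')-\frac12H(P)-\frac12H(P')$. It satisfies the triangle inequality. If $\mathcal U_V$ is uniform on $V$, then
$$2\operatorname{dist}[P;\mathcal U_V]=h(P/V)+d(P_{|V}).\tag{1}$$
We use three known results.

- **(F1)** Polynomial Freiman–Ruzsa theorem [5, Thm. 1.8]. For every law $P$ on $G$ there is a subspace $V$ with $2\operatorname{dist}[P;\mathcal U_V]\le11\operatorname{dist}[P;P]$.
- **(F2)** Entropic Balog–Szemerédi–Gowers lemma [5, Lemma A.2]. For possibly dependent $W,W'\in G$, the expected Ruzsa distance between their conditional laws given $W+W'$ is at most $3I(W;W')+2H(W+W')-H(W)-H(W')$.
- **(F3)** Park [6, Thm. 8.2], sharpening Cohen and Zakharov [7]. If $\mu(X)\le\mu$ with $0<\mu<1$, then $h(X^+)\le320\,h(X)/\log(1/\mu)$.

**Claim 2.** Every ensemble $X$ satisfies the following.

(a) If $0<\lambda\le\min(\lambda(X),2^{-641})$, then $\lambda(X^-)\ge\big(2-320/\log\frac1{2\lambda}\big)\lambda$.

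(b) $\theta(X^-)\le(1-\lambda(X)/24)\,\theta(X)$.

(c) $\theta(X^-)\le3\,\theta(X)^{1+1/140}$.

Part (a) is a consequence of (F3). Part (b) is a Shannon entropy analogue of the growth of spreadness in Doron and Goodman [8]. Iterating these two would leave a loss polynomial in $1/\delta$. Part (c) is the new estimate that removes this loss. Its proof is a high-entropy counterpart of the arguments in [6], [7].

*Proof.* In each part it suffices to bound $h(X^-)$ or $d(X^-)$, since the bound can then be applied to every quotient of $X$.

(a) Choose $V$ minimizing $h(X/V)+2\lambda\dim V$. Comparison with larger subspaces gives $\mu(X/V)\le2\lambda$. Comparison with $0$ gives $h(X_{|V})\ge2\lambda\dim V$. Conditioning on the second copy gives $h((X^-)_{|V})\ge h(X_{|V})$. With $\eta=320/\log\frac1{2\lambda}$, (F3) yields
$$h(X^-)\ge(2-\eta)h(X/V)+h(X_{|V})\ge(2-\eta)\lambda\dim G.$$

(b) We may assume $\lambda(X)>0$. The number $\kappa=d(X)-d(X^-)$ is the expected Ruzsa distance between two independently drawn fibres. Fix a fibre $P_0$ with $\mathbb E_P\operatorname{dist}[P;P_0]\le\kappa$. Then $\operatorname{dist}[P_0;P_0]\le2\kappa$, so (F1) gives a subspace $V$ with $\mathbb E_P\operatorname{dist}[P;\mathcal U_V]\le12\kappa$. By (1), $h(X/V)+d(X_{|V})\le24\kappa$. Therefore
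$$d(X)\le\dim(G/V)+d(X_{|V})\le24\kappa/\lambda(X),$$
which says that $d(X^-)\le(1-\lambda(X)/24)d(X)$.

(c) For a law $P$, let $\Delta(P)$ be the minimum of (1) over $V$. For an ensemble, let $\Delta$ be the average over its fibres. We proceed in three steps.

(I) Every ensemble $N$ satisfies
$$d(N^-)\le2\theta(N)\,d(N)+3\Delta(N^-).\tag{2}$$
Fix two fibres $P,P'$. Let $V$ attain $\Delta=\Delta(P*P')$, and put $x=h((P*P')/V)\le\Delta$. Then $h(P/V)\le x$, $h(P'/V)\le x$, and
$$d(P*P')\le\operatorname{codim}V+\Delta-x.$$
Let $V'$ maximize $g(W)=\operatorname{codim}W-2h(P'/W)$ over subspaces $W$. It can be chosen to depend only on $P'$. Since $g(V')\ge g(G)=0$, we have $\operatorname{codim}V'\le2d(P'/V')\le2d(P')$. Submodularity of entropy makes $g$ supermodular, so
$$\operatorname{codim}(V+V')\ge g(V+V')\ge g(V)+g(V')-g(V\cap V')\ge\operatorname{codim}V-2x.$$
It follows that $d(P/V')\ge d(P/(V+V'))\ge\operatorname{codim}V-3x$. Hence $d(P*P')\le d(P/V')+3\Delta$.

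For fixed $P'$, the average of $d(P/V')$ over $P$ is at most $\theta(N)\operatorname{codim}V'\le2\theta(N)d(P')$. Averaging over $P'$ gives (2).

(II) Every ensemble $M$ satisfies
$$\Delta(M^{+-})\le33\,[d(M^{+-})-d(M^{-+})].\tag{3}$$
This is the "endgame" of [5]; see also [6, Lemma 6.3]. Take four independent copies $M_1,\dots,M_4$. Let $\Sigma$ consist of their sum and all their side information. By symmetry, $H(M_a+M_b\mid\Sigma)=h(M^{-+})$ for all $a\ne b$.

The ensemble $M^{+-}$ is $M_1+M_3$ given $(\Sigma,M_1+M_2)$. The bracket in (3) therefore equals
$$J=I(M_1+M_3;M_1+M_2\mid\Sigma)=I(M_1+M_3;M_2+M_3\mid\Sigma).$$
Apply (F2), conditionally on $\Sigma$, to $W=M_1+M_3$ and $W'=M_2+M_3$. Given their sum $M_1+M_2$, they are translates of each other. After averaging, the fibres $P$ of $M^{+-}$ satisfy $\mathbb E\operatorname{dist}[P;P]\le3J$. Now (F1) gives (3).

(III) Let $\rho(\theta)\le1$ be the least constant such that $d(X^-)\le\rho(\theta)d(X)$ for all ensembles, in all dimensions, with $\theta(X)\le\theta$. We show that
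$$\rho(\theta)\le\tfrac{197}{198}\,\rho(2\theta)+\theta/24.\tag{4}$$
Given such an $X$, choose $V$ maximizing $d(X^+/V)-2\theta\dim(G/V)$, and put $M=X_{|V}$. Up to translation of fibres, $M^+=(X^+)_{|V}$. Comparison with subspaces of $V$ gives $\theta(M^+)\le2\theta$, and hence also $\theta(M^-)\le2\theta$. Comparison with $G$ gives $d(X^+/V)\ge2\theta\dim(G/V)\ge2d(X/V)$. Consequently
$$d(M^-)=d(X^-)+d(X^+/V)-2d(X/V)\ge d(X^-),$$
while $d(M)\le d(X)$. So it suffices to bound $b=d(M^-)$ in terms of $a=d(M)$.

Put $u=d(M^{+-})$ and $v=d(M^{-+})$. Since $d(M^+)=2a-b\le2a$, (2) and (3) give $u\le8\theta a+99(u-v)$. Thus $v\le\frac{98}{99}u+\theta a/12$. Applying the definition of $\rho(2\theta)$ to $M^-$ and $M^+$, and using $b\le a$, we get
$$2b=d(M^{--})+v\le\rho(2\theta)\Big[b+\tfrac{98}{99}(2a-b)\Big]+\frac{\theta a}{12}\le\tfrac{197}{99}\rho(2\theta)\,a+\frac{\theta a}{12}.$$
This proves (4).

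Iterating from $\rho(1)\le1$ gives $\rho(2^{-j})\le2(197/198)^j\le2\cdot2^{-j/140}$. Since $\rho$ is monotone, $\rho(\theta)\le3\theta^{1/140}$. ∎

*Proof of Claim 1.* We first treat identical summands. There is an absolute constant $K_1$ such that $\lambda(X)\ge\lambda>0$ implies
$$\theta(X^{*m})\le\delta\quad\text{for all }m\ge\lambda^{-1}\log^{K_1}\frac4{\lambda\delta}.\tag{5}$$
To see this, double repeatedly and track $x=\log\frac1{2\lambda}$, where $\lambda$ is the current lower bound.

- While $x\ge640$, part (a) lets us replace $x$ by $x-1+320/x$. Successive values differ by at least $1/2$, so the corrections $320/x$ add up to $O(\log x_0)$, where $x_0$ is the initial value. This phase takes at most $x_0+O(\log x_0)$ doublings.
- By part (b), $O(1)$ further doublings give $\theta\le3^{-280}$.
- By part (c), each later doubling replaces $\theta$ by at most $\theta^{1+1/280}$. So $O(\log\log(4/\delta))$ more suffice.

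This proves (5).

For the general case put $n=\dim G>0$. The hypothesis at $V=0$ forces $L\ge\Lambda_0$. Let $\bar X$ be a copy of $X_i$ for a uniformly random index $i$, which is included in the side information. Then $\lambda(\bar X)\ge\Lambda_0/L$.

Let $N_1,\dots,N_L$ be independent Poisson variables of mean $\xi$, and let $\mathcal D=\{i:N_i\ge1\}$. Write $X_{\mathcal D}=\sum_{i\in\mathcal D}X_i$, and define
$$\phi(\xi)=\mathbb E\,d(X_{\mathcal D}),\qquad\psi(\xi)=\mathbb E\,d\Big(\sum_iX_i^{*N_i}\Big)=\mathbb E\,d(\bar X^{*N}),$$
where $N$ is Poisson of mean $\xi L$.

Put $\xi_0=1/(4\ln(4/\delta))$ and let $\xi\ge\xi_0$. If $K_0$ is large enough, then $\Pr(N<\xi L/2)\le e^{-\xi L/8}\le\delta/4$. Moreover (5) applies with accuracy $\delta/4$ whenever $N\ge\xi L/2$. Thus $\psi(\xi)\le\delta n/2$.

It remains to remove the repeated copies. Let $\partial_i=h(X_{\mathcal D\cup\{i\}})-h(X_{\mathcal D\setminus\{i\}})$, which is independent of $N_i$. The entropy gained by adding an independent summand is its conditional mutual information with the new sum. By data processing, this gain can only decrease when more summands are present. So each repeated copy of $X_i$ gains at most $\partial_i$.

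We have $\mathbb E(N_i-1)^+\le\xi^2/2$ and $\phi'(\xi)=-e^{-\xi}\sum_i\mathbb E\,\partial_i$. Since $2\xi_0<\ln2$, it follows that
$$\phi(\xi)\le\delta n/2-\xi^2\phi'(\xi)\qquad(\xi_0\le\xi\le2\xi_0).$$
Hence $e^{-1/\xi}(\phi(\xi)-\delta n/2)$ is nonincreasing on this interval, and
$$d\Big(\sum_iX_i\Big)\le\phi(2\xi_0)\le\delta n/2+ne^{-1/(2\xi_0)}\le\delta n.\qquad∎$$

## V. Main Results

The two theorems below are proved in Section VII. In both, $K$ is an absolute constant, $0<\gamma\le1/2$, and division by zero gives $\infty$.

**Theorem 1.** Let $O_1,\dots,O_L$ be independent bits with arbitrary biases, and put $\Lambda=\log^K(4L/\gamma)$.

(i) For every $(k,n)$ code there are random matrices $A_1,\dots,A_k$, independent of $O$, and numbers $\gamma_t\ge0$ with average at most $\gamma$, such that
$$\sum_{t=1}^kH(A_tO\mid A_t)\le\Lambda cn$$
and, for every $t$ and every bounded function $f$,
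$$\operatorname{mmse}(f(O)\mid A_t,A_tO)\le\operatorname{mmse}(f(O[t])\mid Y^n)+\gamma_t.$$

(ii) For every bounded $f$ and every $D\ge0$,
$$\frac c{r_q(D)}\le C_q(D)\le\frac{\Lambda c}{r_q(D+\gamma)}.$$

(iii) For every $f$ and every $\epsilon\ge0$,
$$\frac c{r_e(\epsilon)}\le C_e(\epsilon)\le\frac{\Lambda c}{r_e(2\epsilon+\gamma)}.$$

The matrices in (i) do not depend on $f$. The factor $\Lambda$ remains polylogarithmic in $L$ when $\gamma$ is any inverse polynomial in $L$.

**Theorem 2.** Let $O_1,\dots,O_L$ be independent, on arbitrary finite alphabets. Let the distortion measure take values in $[0,1]$, with a finite reconstruction alphabet. If $R_1(D)$ is finite, then
$$\frac c{R_1(D)}\le C(D)\le\frac{\log^K\big(4(L+H(O))/\gamma\big)}{R_1(D+\gamma)}.$$

### A. Comparison with earlier bounds

The lower bounds use known schemes. That of Theorem 1 is the coset scheme of [1], with time sharing and with the syndrome compressed jointly as in [2]. That of Theorem 2 combines separate quantization with linear coding, following Ahlswede and Han [13] and Krithivasan and Pradhan [14]. Our contribution is the converse.

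Karamchandani, Niesen and Diggavi [4] go beyond the cut-set bound for two users and *most* functions on large alphabets. Appuswamy, Franceschetti, Karamchandani and Zeger [10] study which functions benefit from *linear* network codes. Theorem 1 applies to each given function and to all codes.

For uniform bits, $r_q$ is a convexified form of the approximate Fourier dimension of Kannan, Mossel, Sanyal and Yaroslavtsev [11]. That paper, and Hosseini, Lovett and Yaroslavtsev [12], show that linear sketches are nearly optimal for one instance of a function of the XOR of the players' vectors. In their setting the additive structure is in the function. Here it is in the channel, and any number of instances may be encoded together.

The usual single-letter argument treats a user's other samples as private randomness and bounds the information that the sum reveals. This meets an obstacle: with private randomness, a sum in a suitable abelian group can reveal any chosen function and almost nothing else [15]. We instead control the dimension available at each time, through the chain of Section II. Each subspace in the chain comes from an entropy minimization of the kind used in [9] and [6].

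## VI. Examples

In the first three examples the bits are independent and uniform.

*1) Lossless computation.* Let $f=(f_1,\dots,f_b)$, where each $f_j$ is a polynomial over $\mathbb F_2$ of degree at most $g\ge1$. Let $r_0$ be the least rank of a matrix on whose cosets $f$ is constant. Then
$$\frac c{r_0}\le C_{\rm blk}\le\frac{2c}{r_0}\,\big(g+\log(8L)\big)^K.\tag{6}$$
The lower bound is the rate of [1].

For the upper bound, suppose a fixed matrix $A$ allows error probability below $2^{-g}$. For $v\in\ker A$, the polynomial $f_j(o+v)+f_j(o)$ has degree at most $g-1$ and is nonzero with probability below $2^{1-g}$. By the minimum distance of Reed–Muller codes it vanishes, so $\operatorname{rank}A\ge r_0$. Markov's inequality now gives $r_e(2^{-g-1})\ge r_0/2$, and Theorem 1(iii) gives (6).

For instance, $f=\sum_{i<j}O_iO_j \bmod 2$ has $r_0\ge L-1$, because any period $v$ has all coordinates equal. Its capacity is thus $c/L$ up to a polylogarithmic factor. A group of merged users could summarize its data in two bits, namely its weight modulo 4, so cut-set arguments do not exclude a constant rate.

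*2) Average and majority.* Given $A$, the expectation of $f(O)$ conditioned on $AO$ retains exactly the Fourier coefficients in the row space of $A$. That space contains at most $\operatorname{rank}A$ unit vectors. For the average $f=\frac1L\sum_i(-1)^{O_i}$ this gives
$$r_q\big((1-\alpha)/L\big)=\alpha L\qquad(0\le\alpha\le1).$$
For odd $L$, the $\pm1$-valued majority has Fourier weight at least $2/(\pi L)$ on each unit vector [19, Sec. 5.3]. Hence $r_q(1/2)\ge(1-\pi/4)L>L/5$, and
$$C_e(0.1)\le C_q(0.4)\le\frac{5c\log^K(40L)}L.$$
So even when a tenth of the answers may be wrong, majority is nearly as costly as sending every bit.

*3) A logarithmic loss is necessary.* Take the average and a noiseless channel. Choose $n=2^k\in[4L,8L)$. Each user sends the unit vector indexed by its block $O_i^k$. This is type-based multiple access [18], reduced modulo 2.

Let $N_v$ count the users with block $v$, so that $Z_v=N_v\bmod2$. The decoder outputs $\frac1L\sum_vZ_v(-1)^{v_t}$. The variables $E_v=N_v-Z_v$ are nonnegative and exchangeable, and $E_v^2\le2N_v(N_v-1)$. The signs $(-1)^{v_t}$ are balanced, so the cross terms have nonpositive total. The squared error is therefore at most
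$$\frac{n\,\mathbb E E_v^2}{L^2}\le\frac2n\le\frac1{2L}.$$
Thus $C_q(1/(2L))\ge\log(4L)/(8L)$, whereas $r_q(3/(4L))=L/4$. For $\gamma=1/(4L)$, Theorem 1(ii) cannot hold with $\Lambda<\log(4L)/32$.

*4) Correlated observations.* Consider the model simulated in [1], $O_i=S+W_i$, with $S,W_1,\dots,W_L$ independent. Assume that $S$ is uniform and $\Pr(W_i=1)\le1/3$. Put $m=\lceil18\ln(4/\gamma)\rceil$. Then every code with squared error $D$ satisfies
$$r_q(D+2\gamma)\le2\Lambda c\,\frac nk+m+1.\tag{7}$$
This is trivial if $L<m$. Otherwise fix $S^k$, and apply Theorem 1(i) to the independent bits $W_i$ and the functions $w\mapsto f(w+S[t]\mathbf1)$. Now draw $t$ and $S^k$ at random, and let $A^{(s)}$ have the law of $A_t$ given $S[t]=s$.

Stack independent draws of $A^{(0)}$ and $A^{(1)}$ with $m$ unit rows. The entropy of this syndrome is at most $H(S)+m+\sum_sH(A^{(s)}W\mid A^{(s)})$, which is at most the right side of (7). A majority vote on the $m$ bits finds $S$ except with probability $e^{-m/18}\le\gamma/4$. When it succeeds, the receiver obtains $A^{(S)}W$. The squared error is at most $D+2\gamma$, proving (7).

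Our results leave open general correlations, and the lossless capacity of functions of high degree such as the AND of $L$ bits.

## VII. Proofs

We need three more claims. The first turns a block code into single-letter schemes.

**Claim 3.** Let the observations be independent, on any finite alphabets, and let $\delta,\Lambda_0$ be as in Claim 1. For every $(k,n)$ code there are single-letter schemes $(O_i[t],U_{i,t},B_{i,t})_i$ for $1\le t\le k$, defined as functions of the samples. Their total cost is at most $(\Lambda_0+1)n$. Their outputs $U_t=(U_{i,t})_i$ and $B_t=\sum_iB_{i,t}$ satisfy
$$\sum_tI_t\le\delta n,\qquad\text{where }I_t=I(O[t];Z\mid U_t,B_t).$$

*Proof.* For $0\le t\le k$ define
$$\Phi_t(V)=\Lambda_0\dim V+\sum_iH(\pi_VT_i\mid O_i^t).$$
Put $V_{-1}=\mathbb F_2^n$, and let $V_t$ minimize $\Phi_t$ among the subspaces of $V_{t-1}$. Then $\Phi_0(V_0)\le\Lambda_0n$ and $V_k=0$.

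For $1\le t\le k+1$ put
$$U_{i,t}=(O_i^{t-1},\ \pi_{V_{t-1}}T_i).$$
For $t\le k$, subtract from $T_i$ a fixed representative of its coset modulo $V_{t-1}$. Let $B_{i,t}\in V_{t-1}/V_t$ be the class of the result. The dimensions $m_t=\dim(V_{t-1}/V_t)$ add up to $\dim V_0\le n$.

Since the samples are independent over time,
$$\sum_iI(O_i[t];U_{i,t})=\Phi_{t-1}(V_{t-1})-\Phi_t(V_{t-1})\le\Phi_{t-1}(V_{t-1})-\Phi_t(V_t).$$
The sum over $t$ telescopes to at most $\Lambda_0n$. This proves the bound on the cost.

For $V_t\subseteq V\subseteq V_{t-1}$, the minimality of $V_{t-1}$ gives
$$\sum_iH(\pi_VT_i\mid U_{i,t})\ge\Lambda_0\dim(V_{t-1}/V).$$
This is the hypothesis of Claim 1 for the independent ensembles $B_{i,t}$, with side information $U_{i,t}$, on the space $V_{t-1}/V_t$. Hence $H(B_t\mid U_t)\ge(1-\delta)m_t$.

The variable $U_{t+1}$ determines $(U_t,B_t,O[t])$, and $(Z,U_t)$ determines $B_t$. Therefore
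$$H(Z\mid U_t)-H(Z\mid U_{t+1})\ge I(Z;B_t,O[t]\mid U_t)=H(B_t\mid U_t)+I_t.$$
Summing over $t$, and using $H(Z\mid U_1)\le\dim V_0=\sum_tm_t$, gives $\sum_tI_t\le\delta\dim V_0$. ∎

A receiver holding $(U_t,B_t)$ can draw a substitute for $Z$ from its conditional law. By Pinsker's inequality, this changes the joint law with $O[t]$ by at most $\sqrt{I_t}$ in total variation.

The next claim is a mean squared error version of the standard comparison with erasure channels [16].

**Claim 4.** Let $Y$ be the output of a channel with input bit $X$ and transition laws $P_0,P_1$. Put $\beta=\int\sqrt{P_0P_1}$ and $p=\Pr(X=1)$. Then
$$I(X;Y)\ge2p(1-p)(1-\beta).\tag{8}$$
If $Y$ is independent of $(F,\Omega)$ given $X$, then
$$\operatorname{mmse}(F\mid\Omega,Y)\ge\beta^2\operatorname{mmse}(F\mid\Omega)+(1-\beta^2)\operatorname{mmse}(F\mid\Omega,X).\tag{9}$$
Thus replacing the channel by one that reveals $X$ with probability $1-\beta^2$ cannot increase the mean squared error.

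*Proof.* Use $D(P\|Q)\ge\|\sqrt P-\sqrt Q\|_2^2$, with $Q$ the law of $Y$. This gives
$$I(X;Y)\ge(1-p)\|\sqrt{P_0}-\sqrt Q\|_2^2+p\|\sqrt{P_1}-\sqrt Q\|_2^2\ge p(1-p)\|\sqrt{P_0}-\sqrt{P_1}\|_2^2,$$
which is (8).

For (9), condition on $\Omega$ and let $q$ be the conditional probability that $X=1$. The cases $q\in\{0,1\}$ are trivial. Put $\zeta=\|\mathbb E[F\mid X=1]-\mathbb E[F\mid X=0]\|^2$. Then
$$\operatorname{mmse}(F\mid Y)=\operatorname{mmse}(F\mid X)+\zeta q(1-q)\int\frac{P_0P_1}{(1-q)P_0+qP_1}.$$
The integral is at least $\beta^2$ by Cauchy–Schwarz. The variance of $F$ is the same expression with the integral replaced by $1$. ∎

The last claim turns a single-letter scheme for bits into a parity check scheme. The difficulty is that the columns arising from the scheme are correlated with the observations.

**Claim 5.** Let the observations be independent bits, and let $0<\tau\le1/2$. For every single-letter scheme of cost $R$ there is a random matrix $A$, independent of $O$, such that $H(AO\mid A)\le O(\log^2(4L/\tau))\,R$ and, for every bounded $f$,
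$$\operatorname{mmse}(f(O)\mid A,AO)\le\operatorname{mmse}(f(O)\mid U,B)+8\tau.$$

*Proof.* If the dimension $m$ is at least $L$, take the identity matrix. So let $m<L$. Constant bits can be discarded, and complementing a bit shifts $AO$ by a known vector. We may thus assume $0<p_i=\Pr(O_i=1)\le1/2$. Put $\sigma_i=p_i(1-p_i)$.

(I) *Making the sum linear.* Given $U_i$, and independently of $O_i$, draw $b_i(o)$ from the law of $B_i$ given $(U_i,O_i=o)$, for $o=0,1$. Choose it arbitrarily if that event is impossible. Setting $B_i=b_i(O_i)$ preserves the law of the scheme.

Append $b_i(0),b_i(1)$ to $U_i$. This leaves $I(O_i;U_i)$ unchanged and can only help the receiver. After subtracting a known vector, we may assume
$$B=\sum_ia_iO_i,$$
where $a_i=b_i(0)+b_i(1)$ is a function $a_i(U_i)$.

(II) *Making the sum nearly uniform.* Let $P_{i,0},P_{i,1}$ be the laws of $U_i$ given $O_i=0,1$, and let $\beta_i=\sum_u\sqrt{P_{i,0}(u)P_{i,1}(u)}$. Define
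$$w_i(u)=\sigma_i\min(P_{i,0}(u),P_{i,1}(u)),\qquad w(V)=\sum_{i,u:\ a_i(u)\notin V}w_i(u).$$
Put $\Gamma=\ln(2L/\tau^2)$, and choose a subspace $V\subseteq\mathbb F_2^m$ minimizing $w(V)+\Gamma\dim V$. Then $w(V)\le\Gamma m$.

Whenever $a_i(U_i)\notin V$, append $O_i$ to $U_i$ and replace that column by zero. This again helps the receiver, and now $B\in V$. Let $\beta_i'$ be the new value of $\beta_i$. The inequality $\sqrt{xy}\le2\min(x,y)+(\sqrt x-\sqrt y)^2$ and (8) give
$$\sum_i\sigma_i(1-\beta_i')\le3\sum_i\sigma_i(1-\beta_i)+2w(V)\le(3/2+2\Gamma)R.\tag{10}$$

Let $O'$ be a conditionally independent copy of $O$ given the new $U$, and let $B'=\sum_ia_iO_i'$. We show that
$$|V|\Pr(B=B')\le1+\tau^2.\tag{11}$$
The left side equals
$$\sum_\chi\prod_i\big(1-2\Pr(O_i\ne O_i',\ \chi(a_i)=1)\big),$$
where $\chi$ runs over the linear functionals on $V$. Each factor lies in $[0,1]$.

Call a pair $(i,u)$ *active* if its original column lies in $V$. For an active pair, $\Pr(O_i\ne O_i',U_i=u)\ge w_i(u)$. Let the active pairs arrive as independent Poisson processes of rates $w_i(u)$. Let $j(\xi)$ be the codimension in $V$ of the span of the columns that have arrived by time $\xi$.

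The product belonging to $\chi$ is at most the probability that $\chi$ annihilates all arrivals up to time $1$. So the left side of (11) is at most $\mathbb E\,2^{j(1)}$. This way of counting is a form of the contraction argument for codes in [17].

When the current span is $V'$, the codimension drops at rate $w(V')-w(V)\ge\Gamma j$, by the choice of $V$. The function $y(\xi)=1+e^{-\Gamma(1-\xi)}$ satisfies $y'=\Gamma(y-1)$. Hence $y(\xi)^{j(\xi)}$ is a supermartingale, and
$$\mathbb E\,2^{j(1)}\le(1+e^{-\Gamma})^L\le1+\tau^2.$$

(III) *Making the columns independent of the observations.* Consider any view $(\Omega,B)$ in which $B\in V$ is a function of $(\Omega,O)$. Form $O',B'$ by resampling given $\Omega$, and assume (11). Let $v(\Omega,z)\le1$ be the conditional variance of $f(O)$ given $\Omega$ and $B=z$. Then
$$\operatorname{mmse}(f(O)\mid\Omega,B)=\mathbb E\sum_zP(z\mid\Omega)\,v(\Omega,z),$$
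whereas
$$Q:=\frac{|V|}2\,\mathbb E\big[\|f(O)-f(O')\|^2\,1[B=B']\big]=\mathbb E\sum_z|V|P(z\mid\Omega)^2\,v(\Omega,z).$$
Put $e=|V|P(z\mid\Omega)-1$, with $z$ uniform in $V$. By (11), $\mathbb Ee^2\le\tau^2$. So the two displayed quantities differ by at most $\mathbb E[(1+e)|e|]\le2\tau$.

Both $Q$ and the left side of (11) depend only on the joint law of $(O,O',B+B')$. In our scheme $\Omega=U$ and
$$B+B'=\sum_ia_i(O_i+O_i').$$
The column $a_i$ matters here only when $O_i\ne O_i'$. By exchangeability, it has the same conditional law $\nu_i$ given $(O_i,O_i')=(0,1)$ as given $(1,0)$.

Draw $a_i^*\sim\nu_i$ independently of everything else, taking $a_i^*=0$ if those events are impossible. Consider the view $\Omega=(U,a^*)$, $B^*=\sum_ia_i^*O_i$. The users are independent, so this view produces the same joint law. Applying the comparison with $Q$ to both views gives
$$\operatorname{mmse}(f(O)\mid U,a^*,B^*)\le\operatorname{mmse}(f(O)\mid U,B)+4\tau.$$

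(IV) *Removing $U$.* Given $O_i$, the variable $U_i$ is now independent of $O$ and the rest of the view. Apply (9) to one user at a time. This replaces $U$ by a random set of revealed bits, chosen independently of $O$, containing $i$ with probability $1-\beta_i'^2$.

Omit from this set the bits with $p_i<\tau/L$, and guess that they are zero. Some guess fails with probability at most $\tau$, which adds at most $4\tau$ to the squared error.

Let $A$ consist of the matrix with columns $a_i^*$ and one unit row for each bit still revealed. Since $H(O_i)\le2\sigma_i\log(\mathrm e/p_i)$,
$$H(AO\mid A)\le m+4\log(\mathrm eL/\tau)\sum_i\sigma_i(1-\beta_i').$$
The claim follows from (10). ∎

*Proof of Theorem 1.* (i) If $cn\ge Lk$, let every $A_t$ be the identity. So assume $cn<Lk$.

By (8) with a uniform input, the channel has $1-\beta^2\le4c$. Apply (9) to one channel use at a time. This replaces $Y^n$ by the noiseless restriction of $Z$ to a random set $\mathcal E$ of coordinates, without increasing any mean squared error. The set $\mathcal E$ is independent of the samples, and $\mathbb E|\mathcal E|\le4cn$.

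For each value of $\mathcal E$, apply Claim 3 to the restricted code with $\delta=\gamma^2/(256L)$. Then apply Claim 5 with $\tau=\gamma/16$ to each of the $k$ schemes. Averaging over $\mathcal E$ defines $A_1,\dots,A_k$, and
$$\sum_tH(A_tO\mid A_t)\le O(\log^2(64L/\gamma))\,(\Lambda_0+1)\,4cn\le\Lambda cn$$
for a suitable $K$.

Squared errors within the unit ball are at most $4$. So the error at time $t$ increases by at most $\gamma_t=4\,\mathbb E\sqrt{I_t}+8\tau$. By concavity,
$$\frac1k\sum_t\gamma_t\le4\sqrt{4\delta cn/k}+\frac\gamma2\le\gamma.$$

(ii) For the upper bound, apply (i) with $\gamma/2$ to a code of distortion at most $D+\gamma/2$, and choose $t$ uniformly. After increasing $K$, this gives $r_q(D+\gamma)\le\Lambda cn/k$.

For the lower bound, fix a matrix $A$ with columns $a_i$. User $i$ forms the vector $(a_iO_i[t])_{t\le k}$. All users apply the same linear source code, with $k(H(AO)+o(1))$ output bits. They then apply the same linear channel code, of rate $c-o(1)$. By linearity the receiver recovers $(AO[t])_{t\le k}$ with vanishing block error probability, as in [1], [2]. Time sharing over the row spaces handles a random $A$.

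(iii) The lower bound is obtained in the same way. For the upper bound, represent the values of $f$ by orthonormal vectors. An estimator with error probability $\epsilon$ then has squared error $2\epsilon$. Conversely, for a posterior $(q_j)$, the least error probability $1-\max_jq_j$ is at most the conditional variance $1-\sum_jq_j^2$. Hence $C_e(\epsilon)\le C_q(2\epsilon)$ and $r_e(2\epsilon+\gamma)\le r_q(2\epsilon+\gamma)$, and (ii) applies. ∎

*Proof of Theorem 2.* Take a code of distortion at most $D+\gamma/2$, and put $N=L+H(O)$. If $n/k\ge N$, the scheme $U_i=O_i$ shows that $R_1(D+\gamma)\le n/k$.

Otherwise give $Z$ to the receiver, and apply Claim 3 with $\delta=\gamma^2/(4N)$. Drawing a substitute for $Z$ raises the average distortion by at most $\sqrt{\delta n/k}\le\gamma/2$. The uniform mixture of the $k$ schemes therefore gives $R_1(D+\gamma)\le(\Lambda_0+1)n/k$. This proves the upper bound.

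For the lower bound, fix a single-letter scheme. Each user quantizes $O_i^k$ with its own independent random codebook, of rate slightly above $I(O_i;U_i)$. It sends the index in its own time slot. By the covering lemma and symmetry in $t$, the law of $(O_i[t],U_i[t])$ approaches the prescribed one, and the users remain independent.

Each user then draws $B_i[t]$ from its prescribed conditional law. All users send these vectors simultaneously with a common linear channel code. The number of channel uses per sample approaches the cost divided by $c$. Time sharing, and fixing the best realization of the randomness, complete the proof. ∎
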